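# Smoothing Kernels and the Exact Order of the Smoothing Newton Method for Variational Inequality Problems with Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Qi and Sun converges quadratically on strongly monotone variational inequality problems with sufficiently smooth data and linearly independent active constraint gradients. This paper determines what remains under the Slater condition alone. Suppose that the smoothing parameter is a function of the residual norm and that the kernel is even and positive, with tails of order $|t|^{-\alpha}$. The best order that can be guaranteed for a Newton step is then exactly $3/2$ for $2<\alpha\le3$ and $6/(\alpha+1)$ for $3\le\alpha<5$. No order above one can be guaranteed for $\alpha\ge5$. The lower bounds hold already for affine maps and convex quadratic constraints. For $\alpha\ge3$, nonquadratic examples extend them to entire sequences of iterates, under any deterministic rule that uses local information and keeps the parameter of smaller order than the residual. In particular, the original algorithm can converge only linearly, and with the neural network function no such rule ensures superlinear convergence.

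**Key Words.** Variational inequality problems, smoothing Newton methods, kernel functions, Slater condition, order of convergence, lower bounds.

## 1. Introduction

Consider the set

$$X:=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\},\tag{1}$$

where the $g_i$ are convex, and a map $F:\mathbb R^n\to\mathbb R^n$. The associated variational inequality problem (VIP) asks for $x^*\in X$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in X$. Its solutions are the zeros of

$$H(x):=x-\Pi_X(x-F(x)),\tag{2}$$

where $\Pi_X$ is the Euclidean projector.

Qi and Sun (Ref. 1) obtained a computable smooth approximation $y(\epsilon,\cdot)$ of $\Pi_X$ by inserting a Chen–Mangasarian function (Ref. 2) into the optimality conditions of the projection. With a fixed Tikhonov coefficient $\kappa\ge0$, this gives

$$G_\epsilon(x):=x-y(\epsilon,\,x-F(x)-\kappa\epsilon x),\tag{3}$$

and the Newton step

$$N_\epsilon(x):=x-G_\epsilon'(x)^{-1}G_\epsilon(x).\tag{4}$$

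The Slater condition is the only constraint qualification in their global convergence result. Their quadratic convergence result also needs linear independence of the active gradients (LICQ). They work with the Chen–Harker–Kanzow–Smale (CHKS) function and remark that others, such as the neural network function, would serve as well.

Later work replaced LICQ by other hypotheses. Chua and Li (Ref. 3) constructed smoothing functions from general barriers. Chua and Hien (Ref. 4) proved superlinear convergence of a continuation algorithm when the gradient of the barrier is definable in an o-minimal structure. Hien and Chua (Ref. 5) obtained quadratic convergence under an assumption that forces $\Pi_X$ to be differentiable at $x^*-F(x^*)$. Wright and Orban (Ref. 6) estimated the minimizers of the logarithmic barrier function without LICQ. On the negative side, Chen, Ma, and Sun (Ref. 7) showed that projectors onto spectrahedra can have an arbitrarily small order of semismoothness. Such an example does not by itself limit the step (4), since a suitable $\epsilon$ may hide the irregularities of $\Pi_X$.

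This paper gives lower bounds that cover the choice of $\epsilon$, together with matching upper bounds. We assume the Slater condition, strong monotonicity of $F$, and local Lipschitz continuity of $F'$ and the $\nabla^2g_i$. Let the kernel be even and positive, with tails of order $|t|^{-\alpha}$, $2<\alpha<5$. When $\epsilon$ is a function of $\|H(x)\|$, the best order that can be guaranteed for (4) is

$$q(\alpha):=\min\{3/2,\ 6/(\alpha+1)\}.\tag{5}$$

No even positive kernel exceeds $3/2$, however irregular its tails, and a kernel that is $O(|t|^{-5})$ guarantees no order above one. Hence the kernels cease to be interchangeable when LICQ is dropped: the CHKS function is optimal, and the neural network function is among the worst. We know of no earlier lower bound of this kind for (4).

Some of our devices have precedents. Chains of quadratic constraints are used to produce high-degree behavior in Ref. 7. Convex sets with accumulating corners or curvature jumps appear in Refs. 8 and 9. Building a problem in response to the iterates is the resisting oracle technique of Nemirovsky and Yudin (Ref. 10).

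Section 2 collects definitions and elementary estimates. Section 3 shows that the order (5) is attained, and Section 4 shows that it cannot be improved. Section 5 constructs entire sequences that converge slowly. Section 6 comments on the scope of the results.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2. Preliminaries

**2.1. Kernels.** In this paper, a *kernel* is a continuous, even, positive probability density $\rho$ on $\mathbb R$ with a finite first moment. It has *tail exponent* $\alpha>2$ if $\rho(t)\asymp(1+|t|)^{-\alpha}$. The CHKS kernel $2(t^2+4)^{-3/2}$ has tail exponent 3. The neural network kernel $e^{-t}(1+e^{-t})^{-2}$ is $O(|t|^{-\alpha})$ for every $\alpha$.

Let
$$P(t):=\int_{\mathbb R}\max\{0,t-s\}\rho(s)\,ds,\qquad \Phi:=P'.$$
Then $\Phi$ is the distribution function of $\rho$, the map $P:\mathbb R\to(0,\infty)$ is an increasing diffeomorphism, and $P(t)-P(-t)=t$. The smoothed complementarity condition $\lambda=\epsilon P((\lambda-s)/\epsilon)$ is therefore equivalent to

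$$\lambda=\epsilon P(t),\qquad s=\epsilon P(-t),\qquad t=(\lambda-s)/\epsilon.\tag{6}$$

We write this relation as $s=S_\epsilon(\lambda)$, where $S_\epsilon$ is a decreasing involution of $(0,\infty)$. It satisfies

$$\min\{\lambda,s\}\le\epsilon P(0),\qquad \nu:=-S_\epsilon'(\lambda)=\Phi(-t)/\Phi(t).\tag{7}$$

**Lemma 2.1.** Let $\lambda,s,\nu$ be as above, with $\epsilon>0$ sufficiently small.

(i) If $\lambda\ge1/2$, then $s\le\epsilon P(0)$ and $\nu\le C\epsilon$.

(ii) If $\lambda\ge1/2$ and $\rho(t)=O(|t|^{-\alpha})$ with $\alpha>2$, then $s+\nu\le C\epsilon^{\alpha-1}$.

(iii) If $\rho$ has tail exponent $\alpha$ and $\lambda,s$ stay bounded, then
$$\nu\asymp s/\lambda,\qquad \nu\ge c\,\epsilon^{\alpha-1},\qquad \lambda s\le C\eta^2,$$
where $\eta=\eta(\epsilon):=\max\{\epsilon,\epsilon^{(\alpha-1)/2}\}$.

**Proof.** If $\lambda\ge1/2$, then (6) and (7) give $s\le\epsilon P(0)$, $t\ge1/(4\epsilon)$, and $\nu\le2\Phi(-t)$. The Markov inequality proves (i). For (ii), use $\Phi(-t)\le Ct^{1-\alpha}$ and $P(-t)\le Ct^{2-\alpha}$.

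In (iii), for $t\ge0$ we have
$$P(t)\asymp1+t,\quad \Phi(t)\asymp1,\quad P(-t)\asymp(1+t)^{2-\alpha},\quad \Phi(-t)\asymp(1+t)^{1-\alpha}.$$
Thus $\nu\asymp s/\lambda$, $\nu\ge c(1+|t|)^{1-\alpha}$, and $\lambda s\asymp\epsilon^2(1+|t|)^{3-\alpha}$ for all real $t$. It remains to note that $1+|t|\le C/\epsilon$. □

**2.2. Smoothed Projector.** We work with the following class of problems.

**Assumption 2.1.**

(i) Each $g_i$ is convex and has a locally Lipschitz Hessian, and some $\hat y$ satisfies $g_i(\hat y)<0$ for all $i$.

(ii) $F$ is strongly monotone on $\mathbb R^n$ and has a locally Lipschitz Jacobian.

For a general kernel, system (29) of Ref. 1 defines $y=y(\epsilon,z)$ by

$$y-z+\sum_i\lambda_ia_i=0,\qquad a_i:=\nabla g_i(y),\qquad s_i:=-g_i(y)=S_\epsilon(\lambda_i).\tag{8}$$

This is the optimality condition for the strongly convex function $\frac12\|y-z\|^2+\sum_iQ(-g_i(y))$ on $X$, where $Q'=-S_\epsilon$ and $Q(0):=Q(0+)$. Since $Q'(0+)=-\infty$, moving toward $\hat y$ shows that all slacks are positive at the minimizer. So (8) has exactly one solution. By the implicit function theorem,

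$$J:=y_z'(\epsilon,z)=\Big(W+\sum_i\nu_i^{-1}a_ia_i^T\Big)^{-1},\qquad W:=I+\sum_i\lambda_i\nabla^2g_i(y),\tag{9}$$

where $\nu_i:=-S_\epsilon'(\lambda_i)$. In particular, $0\prec J\preceq I$. On a product of sets the construction acts blockwise. For the half-line $\{-y\le0\}$ it gives $y(\epsilon,z)=\epsilon P(z/\epsilon)$.

**Lemma 2.2.** For bounded $z$ and small $\epsilon$, the solution $(y,\lambda)$ of (8) is bounded, and

$$\|y-\Pi_X(z)\|^2\le\sum_i\lambda_is_i=O(\epsilon).\tag{10}$$

**Proof.** For $w\in X$, convexity gives
$$(z-y)^T(y-w)\ge\sum_i\lambda_i(-g_i(w))-\sum_i\lambda_is_i.$$
We have $\lambda_is_i\le\epsilon P(0)(\lambda_i+s_i)$ by (7), and $s_i\le C(1+\|y-\hat y\|)$ by convexity. Taking $w=\hat y$ yields
$$\|y-\hat y\|^2+c\sum_i\lambda_i\le C(1+\|y-\hat y\|),$$
which proves boundedness. For (10), take $w=\Pi_X(z)$ and use $(z-w)^T(y-w)\le0$. □

**2.3. Attainable Orders.** Under Assumption 2.1, the VIP has a unique solution $x^*$. Put $Z(x):=x-F(x)$, $z^*:=Z(x^*)$, and

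$$R(\epsilon,z):=y(\epsilon,z)-x^*-y_z'(\epsilon,z)(z-z^*).\tag{11}$$

We use two standard facts. First, $\|H(x)\|\asymp\|x-x^*\|$ near $x^*$. Indeed, firm nonexpansiveness of $\Pi_X$ gives
$$(x-x^*-H(x))^T(H(x)-F(x)+F(x^*))\ge0,$$
and strong monotonicity then gives $\|x-x^*\|\le C\|H(x)\|$.

Second, $I-J(I-B)$ is nonsingular whenever $J$ is symmetric, $0\preceq J\preceq I$, and $B$ is positive definite. Indeed, if $p=Jw$ with $w=(I-B)p$, then $p^TBp=-w^TJ(I-J)w\le0$. Thus (4) is always defined. By compactness, $G_\epsilon'(x)^{-1}$ is bounded for bounded $(\epsilon,x)$.

**Definition 2.1.** An order $q>1$ is *attainable* with a kernel if, for every problem satisfying Assumption 2.1, there is a function $\gamma:(0,\infty)\to(0,\infty)$ such that
$$\|N_{\gamma(\|H(x)\|)}(x)-x^*\|=O(\|x-x^*\|^q),\qquad\text{as }x\to x^*.$$

The function $\gamma$ may depend on the problem and need not be continuous.

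**2.4. The Qi–Sun Algorithm.** Algorithm 5.1 of Ref. 1 applies a damped Newton method to $G_{\epsilon_k}$, starting from $x^k$, until it finds a point $x^{k+1}$ with

$$\|G_{\epsilon_k}(x^{k+1})\|\le\beta\epsilon_k\qquad\text{or}\qquad\|H(x^{k+1})\|\le\tfrac12\|H(x^k)\|.\tag{12}$$

It then selects

$$0<\epsilon_{k+1}\le\min\{\epsilon_k/2,\ \tfrac12\|H(x^{k+1})\|^2\}.\tag{13}$$

Write $x=x^k$, $\epsilon=\epsilon_k$, and $d=N_\epsilon(x)-x$. The algorithm sets $x^{k+1}=N_\epsilon(x)$ after one linear solve if

$$\|G_\epsilon(x)\|^2\ge c_1\|d\|^{c_2},\quad \|G_\epsilon(x+d)\|^2\le(1-2\sigma)\|G_\epsilon(x)\|^2,\quad \|H(x+d)\|\le\tfrac12\|H(x)\|.\tag{14}$$

Here $\beta>0$, $c_1>0$, $c_2>2$, and $\sigma\in(0,1/2)$ are its constants.

## 3. Upper Bounds under the Slater Condition

The next estimate needs no rank condition, strict complementarity, or semismoothness of $\Pi_X$.

**Theorem 3.1.** Suppose that Assumption 2.1 holds and that $\rho$ has tail exponent $\alpha>2$. If $r:=\|z-z^*\|+\eta(\epsilon)$ is sufficiently small, then

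$$\|R(\epsilon,z)\|\le C\big(\eta(\epsilon)+r^3\epsilon^{-(\alpha-1)/2}\big).\tag{15}$$

**Proof.** Put $h:=z-z^*$, $d:=y-x^*$, and $a_i^*:=\nabla g_i(x^*)$. Let $\mathcal I$ be the set of indices active at $x^*$. By Lemmas 2.1(iii) and 2.2, $\|d\|=O(r)$, and $\lambda_i=O(\eta^2)$ for $i\notin\mathcal I$.

*Step 1: Choice of a multiplier.* By the Slater condition,
$$\mathcal M:=\Big\{\mu\ge0\ \Big|\ \sum_i\mu_ia_i^*=z^*-x^*,\ \ \mu_i=0\text{ for }i\notin\mathcal I\Big\}$$
is a nonempty polytope. We claim that some $\mu\in\mathcal M$ satisfies

$$\|\mu-\lambda\|=O(r),\qquad 0\le\mu\le4\lambda.\tag{16}$$

The Hoffman bound (Ref. 11) states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining system. By (8), it provides $\mu'\in\mathcal M$ with $\|\mu'-\lambda\|\le C_0r$. This proves the claim if $\mathcal M=\{0\}$.

Otherwise, let $c_0$ be the smallest positive coordinate occurring in a vertex of $\mathcal M$. Write $\mu'$ as a convex combination of vertices, delete those of weight less than $2C_0r/c_0$, and renormalize. For small $r$, the result $\mu$ satisfies $\|\mu-\mu'\|=O(r)$ and $\mu\le2\mu'$. If $\mu_i>0$, then $\mu_i'\ge2C_0r$, and hence $\mu_i'\le2\lambda_i$. This proves (16).

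*Step 2: A second-order correction.* Let $\mathcal I_0:=\{i\in\mathcal I\mid s_i\le r^2\}$, and let $\omega$ be the orthogonal projection of $d$ onto the span of $\{a_i^*\mid i\in\mathcal I_0\}$. For $i\in\mathcal I_0$,
$$a_i^{*T}\omega=a_i^{*T}d=-s_i+O(r^2)=O(r^2).$$
There are finitely many possible sets $\mathcal I_0$, so $\|\omega\|=O(r^2)$. We claim that

$$|a_i^T(d+\omega)|\le C(s_i+r^3),\qquad i=1,\dots,m.\tag{17}$$

For $i\in\mathcal I_0$, the trapezoidal rule and the Lipschitz continuity of $\nabla^2g_i$ give
$$a_i^T(d+\omega)=(a_i+a_i^*)^Td+O(r^3)=-2s_i+O(r^3).$$
For $i\in\mathcal I\setminus\mathcal I_0$, we have $a_i^T(d+\omega)=-s_i+O(r^2)=O(s_i)$. For $i\notin\mathcal I$, the slack $s_i$ is bounded away from zero. Thus (17) holds.

*Step 3: The estimate.* We have $h=d+\sum_i\lambda_ia_i-\sum_i\mu_ia_i^*$ and $\nabla^2g_i(y)d=a_i-a_i^*+O(r^2)$. With (9) and (16), these give
$$J^{-1}d-h=\sum_i\big(\mu_i-\lambda_i+\nu_i^{-1}a_i^Td\big)a_i+O(r^2).$$
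Also, $J\sum_i\nu_i^{-1}a_ia_i^T\omega=\omega-JW\omega=O(r^2)$. Hence

$$R=\sum_i\big(\mu_i-\lambda_i+\nu_i^{-1}a_i^T(d+\omega)\big)Ja_i+O(r^2).\tag{18}$$

For $p=Ja_i$, we have $a_i^Tp=p^TJ^{-1}p\ge\|p\|^2+(a_i^Tp)^2/\nu_i$, so $\|Ja_i\|\le\sqrt{\nu_i}$. Now (16)–(18) yield
$$\|R\|\le C\sum_i\Big(\lambda_i\sqrt{\nu_i}+\frac{s_i+r^3}{\sqrt{\nu_i}}\Big)+Cr^2.$$
By Lemma 2.1(iii), both $\lambda_i\sqrt{\nu_i}$ and $s_i/\sqrt{\nu_i}$ are $O(\eta)$, and $\nu_i^{-1/2}\le C\epsilon^{-(\alpha-1)/2}$. Finally, $r^2\le\eta+r^4/\eta$ is dominated by the right-hand side of (15). □

**Theorem 3.2.** Suppose that Assumption 2.1 holds and that $\rho$ has tail exponent $\alpha\in(2,5)$. Let $q:=q(\alpha)$ and
$$p:=\max\{3/(\alpha-1),\ 6/(\alpha+1)\}.$$
With $\epsilon=\|H(x)\|^p$, we have $\|N_\epsilon(x)-x^*\|=O(\|x-x^*\|^q)$ as $x\to x^*$.

**Proof.** Let $\tau:=\|H(x)\|\asymp\|x-x^*\|$ and $z:=Z(x)-\kappa\epsilon x$. Expanding $Z$ gives
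$$G_\epsilon'(x)(N_\epsilon(x)-x^*)=R(\epsilon,z)+O(\tau^2+\epsilon).$$
The choice of $p$ makes $\eta=\tau^q$ and $\epsilon^{(\alpha-1)/2}=\tau^{3-q}$. So $r=O(\tau)$ in (15), and $R(\epsilon,z)=O(\tau^q)$. The result follows because $\epsilon\le\eta$ and $G_\epsilon'(x)^{-1}$ is bounded. □

**Corollary 3.1.** Under the assumptions of Theorem 3.2, replace (13) by
$$\epsilon_{k+1}:=\min\{\epsilon_k/2,\ \|H(x^{k+1})\|^p\}.$$
If the algorithm generates an infinite sequence $x^k\to x^*$ with $x^k\ne x^*$, then eventually $x^{k+1}=N_{\epsilon_k}(x^k)$, and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{q})$.

**Proof.** Let $t_k:=\epsilon_k/\|H(x^k)\|^p$, which lies in $(0,1]$ for $k\ge1$. If the second test in (12) holds, then $t_{k+1}\ge\min\{1,2^{p-1}t_k\}$. If the first holds, then $\|H(x^{k+1})\|\le C\eta(\epsilon_k)$ by (10) and Lemma 2.1(iii). Since $\eta(\epsilon)^p=\epsilon^q$, this gives $t_{k+1}=1$ for large $k$. Hence $t_k=1$ eventually.

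By Theorem 3.2 and (10), $G_{\epsilon_k}$ and $H$ are then $O(\|x^k-x^*\|^q)$ at the Newton point, whereas $\|G_{\epsilon_k}(x^k)\|\asymp\|d\|\asymp\|x^k-x^*\|$. So (14) holds for large $k$. □

## 4. Lower Bounds for Quadratic Constraints

Fix an integer $M\ge1$. Write $y=(u,v,\xi_0,\dots,\xi_M)\in\mathbb R^{M+3}$, and let $e$ be the last unit vector. Let $Y$ be the intersection of the $2M$ ellipsoids

$$\tfrac12\|y\|^2-\xi_M\pm\varphi_j(y)\le0,\qquad \varphi_j(y):=\tfrac12(u\xi_j-v\xi_{j-1}),\qquad j=1,\dots,M.\tag{19}$$

The point $e$ is strictly feasible. At the origin, all constraints are active and have gradient $-e$. Define Problem $(\mathrm P_M)$ by
$$X:=Y\times\mathbb R_+\times\mathbb R,\qquad F(x):=x/2-z^*,\qquad z^*:=(-2Me,0,0).$$
It satisfies Assumption 2.1, its solution is $x^*=0$, and $\frac12\|x\|\le\|H(x)\|\le\frac32\|x\|$.

For a given kernel, we call $(\mathrm P_M)$ *$q$-hard* if there is $c>0$ with the following property. For every sufficiently small $\tau>0$ and every $\epsilon>0$, some $x$ satisfies
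$$\|H(x)\|=\tau,\qquad\|N_\epsilon(x)\|\ge c\tau^q.$$
In that case no order above $q$ is attainable.

Let $R_Y(\epsilon,h)$ denote the first block of (11) when the first block of $z$ is $-2Me+h$.

**Lemma 4.1.** Let $q>1$. Suppose that, for all small $r>0$ and all $\epsilon\in(0,r^q]$, there is $h$ with $\|h\|\le C_1r$ and $\|R_Y(\epsilon,h)\|\ge cr^q$. Then $(\mathrm P_M)$ is $q$-hard.

**Proof.** For this problem, (4) reads
$$\big(I-(\tfrac12-\kappa\epsilon)J\big)N_\epsilon(x)=R\big(\epsilon,\,z^*+(\tfrac12-\kappa\epsilon)x\big).$$
Put $r:=\tau/(5C_1)$. If $\epsilon>r^q$, take $x=(0,0,2\tau)$. The half-line coordinate of $N_\epsilon(x)$ equals $4\epsilon P(0)/(3+2\kappa\epsilon)\ge cr^q$.

If $\epsilon\le r^q$, take $x=(h/(\frac12-\kappa\epsilon),0,t)$. The first block of $H(x)$ has norm at most $\frac92C_1r<\tau$, and the other two blocks are $0$ and $t/2$. So $t$ can be chosen to make $\|H(x)\|=\tau$. Then $\|N_\epsilon(x)\|\ge\frac23\|R_Y(\epsilon,h)\|$. □

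For a point $y$, let $D$ be the $(M+1)\times(M+3)$ matrix with rows $(y-e)^T$ and $2\nabla\varphi_j(y)^T$, $j=1,\dots,M$. Let $\sigma_D$ be the smallest of its $M+1$ singular values.

**Lemma 4.2.** Suppose that $y$ has positive slacks $s_i$ in (19) and that the multipliers $\lambda_i=S_\epsilon(s_i)$ sum to $2M$. Let $h:=Wy$ and $\nu:=\max_i\nu_i$. Then $\|h\|\le(1+3M)\|y\|$, and

$$\|R_Y(\epsilon,h)\|\ge c\,\frac{\sigma_D^2}{\sigma_D^2+\nu}\,\operatorname{dist}(y,\ker D),\tag{20}$$

where $c$ depends only on $M$.

**Proof.** The Hessians in (19) have norm at most $3/2$, so $\|W\|\le1+3M$. Since $a_i=\nabla^2g_i\,y-e$, the point $y$ solves (8) for $z=-2Me+h$. Put $R:=R_Y(\epsilon,h)$ and $p:=Jh=y-R$. By (9),
$$WR=\sum_i\nu_i^{-1}a_ia_i^Tp.$$
Let $p'$ be the component of $p$ orthogonal to $\ker D$. The gradients $a_i$ are the vectors $y-e\pm\nabla\varphi_j$. They are orthogonal to $\ker D$, and $\sum_ia_ia_i^T\succeq\frac12D^TD$. Hence
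$$\|p'\|\,\|W\|\,\|R\|\ge\sum_i\nu_i^{-1}(a_i^Tp')^2\ge\sigma_D^2\|p'\|^2/(2\nu).$$
Combining this with $\operatorname{dist}(y,\ker D)\le\|R\|+\|p'\|$ proves (20). □

The first lower bound places no condition on the tails.

**Theorem 4.1.** For every kernel, Problem $(\mathrm P_1)$ is $(3/2)$-hard.

**Proof.** Let $r$ be small and $0<\epsilon\le r^{3/2}$. We use the multipliers $1\pm\ell$, with $0\le\ell\le1/2$. Define
$$\Delta(\ell):=\tfrac12[S_\epsilon(1-\ell)-S_\epsilon(1+\ell)],\qquad \bar s:=\tfrac12[S_\epsilon(1-\ell)+S_\epsilon(1+\ell)].$$
Then $\Delta$ is increasing, $\Delta(0)=0$, and $\nu\le2\Delta'(\ell)$. By Lemma 2.1(i), $\bar s+\nu\le Cr^{3/2}$.

We first choose $\ell$ so that

$$\Delta\le r^2,\qquad \nu\le C(\Delta+r^3)^{3/2}r^{-3/2}.\tag{21}$$

If $\Delta(1/2)\ge r^2$, take $\ell$ with $\Delta(\ell)=r^2$. Otherwise, apply the mean value theorem to $(\Delta+r^3)^{-1/2}$, whose values lie in $(0,r^{-3/2}]$. It gives an $\ell$ with $\Delta'\le4(\Delta+r^3)^{3/2}r^{-3/2}$.

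A point $y=(u,v,\xi_0,\xi_1)$ has the chosen multipliers exactly when

$$u\xi_1-v\xi_0=2\Delta,\qquad \xi_1=\tfrac12\|y\|^2+\bar s.\tag{22}$$

For such a point with $\|y\|=O(r)$, put
$$b:=2\nabla\varphi_1(y)+u(y-e)=(\xi_1,-\xi_0,-v,0)+uy.$$
By (22),
$$b^Ty=4\Delta+u(\tfrac12\|y\|^2-\bar s).$$
The first coordinate of $b$ is at least $\xi_1>0$, and the last is $u\xi_1$. So $y-e$ and $b/\|b\|$ are orthonormal up to $O(r)$. It follows that $\sigma_D\asymp\|b\|$. Also, $\operatorname{dist}(y,\ker D)\ge|b^Ty|/\|b\|$.

We now find a solution $y=O(r)$ of (22) and a number $E$ such that

$$E\ge c(\Delta+r^3),\qquad\|b\|^2\asymp E,\qquad|b^Ty|\ge cE.\tag{23}$$

*Case 1: $\Delta\ge r^3/32$.* Take $u=0$ and $v=-\xi_0=\sqrt{2\Delta}$. Let $\xi_1$ be the smaller root of the second equation in (22). Then $\xi_1=O(r^{3/2})$, $\|b\|^2=4\Delta+\xi_1^2$, and $b^Ty=4\Delta$. So (23) holds with $E=\Delta$.

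*Case 2: $\Delta<r^3/32$.* Put $E:=r(r^2+\bar s)$. Take $u=2r$ if $\bar s\le r^2$, and $u=r$ otherwise. In both cases,
$$u\,|u^2/2-\bar s|\ge E/4.$$
Let $\xi_1$ be the smaller root of
$$\xi_1=u^2/2+u\xi_1-2\Delta+\xi_1^2/2+\bar s.$$
Then $\xi_1=(u^2/2+\bar s)(1+o(1))$, and $u\xi_1-2\Delta\asymp E$. Setting $v=\xi_0=(u\xi_1-2\Delta)^{1/2}$ solves (22). Since $(\xi_1+u^2)^2=o(E)$, we have $\|b\|^2\asymp E$. Moreover,
$$|b^Ty|\ge E/4-4\Delta-u(v^2+\xi_1^2/2)\ge E/8-O(rE).$$
So (23) holds again.

By (21) and (23), $E+\nu\le CE^{3/2}r^{-3/2}$. Lemma 4.2 now gives
$$\|R_Y(\epsilon,h)\|\ge cE^{3/2}/(E+\nu)\ge cr^{3/2},$$
and Lemma 4.1 completes the proof. □

For lighter tails, a longer chain of constraints gives a stronger bound.

**Theorem 4.2.** Let $3\le\alpha<5$ and $q:=6/(\alpha+1)$. Suppose that $\rho(t)=O(|t|^{-\alpha})$. If $M\ge(2-q)/(q-1)$, then $(\mathrm P_M)$ is $q$-hard.

**Proof.** Let $r$ be small and $0<\epsilon\le r^q$. We take all multipliers equal to 1 and put $s:=S_\epsilon(1)$. Since $q(\alpha-1)=6-2q\ge3$, Lemma 2.1(ii) gives

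$$s+\nu\le Cr^{6-2q}\le Cr^3.\tag{24}$$

Let $\zeta:=r^{(2-q)/M}$, so that $\zeta\ge r^{q-1}$. Set
$$u=r,\qquad v=\zeta r,\qquad \xi_j=\zeta^{j-M}\xi_M,\qquad \xi_M\in[r^2/2,\,r^2].$$
All $\varphi_j$ vanish at this point, and $0<\xi_j\le r^q\le v=o(r)$. Thus $\|y\|^2=r^2(1+o(1))$. By the intermediate value theorem, $\xi_M$ can be chosen so that $\xi_M=\frac12\|y\|^2+s$. All slacks then equal $s$, as required.

For $\delta=(\delta_u,\delta_v,\delta_0,\dots,\delta_M)$, the system $D\delta=f$ reads

$$y^T\delta-\delta_M=f_0,\qquad u\delta_j-v\delta_{j-1}+\xi_j\delta_u-\xi_{j-1}\delta_v=f_j,\quad j=1,\dots,M.\tag{25}$$

First let $\delta_u=\delta_v=0$. Backward substitution gives
$$\|\delta\|\le Cr^{q-2}(|\delta_M|+\|f\|/r),$$
and the first equation gives $|\delta_M|\le\|f\|+Cr^q\|\delta\|$. Since $r^{2q-2}\to0$, we obtain $\|\delta\|\le Cr^{q-3}\|f\|$. So the last $M+1$ columns of $D$ form an invertible matrix, and $\sigma_D\ge cr^{3-q}$. By (24), $\nu\le C\sigma_D^2$.

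Next let $\delta$ be the component of $y$ orthogonal to $\ker D$. Since $\nabla\varphi_j(y)^Ty=2\varphi_j(y)=0$, we have
$$D\delta=Dy=(\tfrac12\|y\|^2-s,\,0,\dots,0).$$
Multiply the $j$th equation in (25) by $\zeta^{M-j}/u$ and sum over $j=1,\dots,M$. This gives
$$\delta_M=\zeta^M\delta_0-M\xi_M\delta_u/u+M\xi_M\delta_v/v,$$
so $|\delta_M|\le Cr^{2-q}\|\delta\|$. The first equation in (25) then yields $r^2/4\le Cr^{2-q}\|\delta\|$. Hence $\operatorname{dist}(y,\ker D)\ge cr^q$, and Lemmas 4.2 and 4.1 apply. □

**Corollary 4.1.**

(i) No order above $3/2$ is attainable with any kernel.

(ii) If $\rho$ has tail exponent $\alpha\in(2,5)$, then $q>1$ is attainable if and only if $q\le\min\{3/2,\,6/(\alpha+1)\}$.

(iii) If $\rho(t)=O(|t|^{-5})$, then no order $q>1$ is attainable.

All three statements remain true if Definition 2.1 is restricted to affine $F$ and convex constraints of degree at most two.

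**Proof.** Part (i) follows from Theorem 4.1. Part (ii) combines Theorems 3.2, 4.1, and 4.2. For (iii), apply Theorem 4.2 with $\alpha$ arbitrarily close to 5. □

## 5. Slowly Convergent Sequences

Section 4 exhibits bad points for a single step. One might hope that the iterates avoid such points, or that a rule with more information chooses $\epsilon$ better. We now exclude both possibilities, in the worst case, for kernels that are $O(|t|^{-3})$. This is the tail condition of Proposition 3.1(vii) in Ref. 1.

**Definition 5.1.** Let $\gamma:(0,\infty)\to(0,\infty)$ satisfy $\gamma(t)/t\to0$ as $t\downarrow0$. A *parameter rule with bound $\gamma$* is a deterministic procedure that selects $\epsilon_k\in(0,\gamma(\|H(x^k)\|)]$. For each $j\le k$, it may use $x^j$, $H(x^j)$, $F(x^j)$, and $F'(x^j)$, as well as $G_\epsilon(x^j)$ and $G_\epsilon'(x^j)$ for all $\epsilon\in(0,\gamma(\|H(x^j)\|)]$.

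The restriction $\epsilon_k=o(\|H(x^k)\|)$ is natural. For $X=\mathbb R_+$, $F(x)=x$, and $\kappa=0$, we have $N_\epsilon(x)=\epsilon P(0)$, so Q-superlinear convergence requires it. All problems below have $x^*=0$, so a rule may even know the solution and compare the errors of all admissible steps.

**Theorem 5.1.** Let $3\le\alpha\le5$, $q:=6/(\alpha+1)$, and $\rho(t)=O(|t|^{-\alpha})$. For every parameter rule, there are a problem satisfying Assumption 2.1, with $n=5$ and $m=3$, and a point $x^0$ with the following property. The sequence $x^{k+1}=N_{\epsilon_k}(x^k)$ converges to $x^*$, and for some $\theta\in(0,1)$ and all $k$,
$$\|x^k-x^*\|\ge\theta^{\,q^k}\quad\text{if }\alpha<5,\qquad\quad\|x^k-x^*\|\ge\theta^{\,k+1}\quad\text{if }\alpha=5.$$

Thus the R-order is at most $3/2$ for the CHKS function. For the neural network function, the convergence is not even R-superlinear.

**Theorem 5.2.** Let $\rho(t)=O(|t|^{-3})$. Consider the algorithm of Section 2.4 with any constants. Suppose that $\epsilon_0\le\frac12\|H(x^0)\|^2$ and the parameters in (13) are selected by a parameter rule. Then there are a problem satisfying Assumption 2.1, with $n=5$, $m=3$, and $F$ affine, a point $x^0\ne x^*$, and $c>0$ such that
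$$c\|x^k-x^*\|\le\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|,\qquad k\ge0.$$

**5.1. Construction.** For $y\in\mathbb R^5$, write $\xi=(y_1,y_2)$. Let

$$g_{1,2}(y):=y_3+\tfrac12\|\xi\|^2\pm\varphi(\xi),\qquad g_3(y):=-y_4,\qquad \varphi(\xi):=\tfrac12y_1^2+\psi(y_2).\tag{26}$$

For a small $L>0$, put $u(x):=Lx_5$ and $v(x):=L(x_1+x_2+x_4)$. Define $F(x):=x-Z(x)$, where

$$Z(x):=\big(3u(x),\ 3v(x),\ 2,\ 0,\ f(v(x))\big).\tag{27}$$

The functions $\psi$ and $f$ are built from finite or infinite sequences satisfying

$$0<v_{k+1}\le v_k/2,\qquad0\le u_k\le v_k^{3/2},\qquad0\le w_k\le v_k^2.\tag{28}$$

Fix a smooth function $\chi$ that is supported in $(2/3,4/3)$ and equals 1 near 1. Set

$$\psi(t):=\sum_k\chi(t/v_k)\big[v_k^2(t-v_k)-u_k^2/2\big],\qquad f(t):=L^{-1}\sum_k\chi(t/v_k)\,w_k.\tag{29}$$

The terms of each sum have disjoint supports. For $t\ne0$, (28) gives $|\psi^{(j)}(t)|\le C|t|^{3-j}$ for $j\le3$, and $|f^{(j)}(t)|\le CL^{-1}|t|^{2-j}$ for $j\le2$. Hence $\psi''$ and $f'$ are Lipschitz, uniformly over the sequences.

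For small $v_0$, we have $|\psi''|\le1$ and $|f'|\le1$. Then the $g_i$ are convex, $(0,0,-1,1,0)$ is strictly feasible, and $Z$ has Lipschitz constant at most $7L$. So Assumption 2.1 holds for $L<1/7$, with $x^*=0$ and $z^*=(0,0,2,0,0)$. By construction,

$$\varphi(u_k,v_k)=0,\qquad\nabla\varphi(u_k,v_k)=(u_k,v_k^2),\qquad f(v_k)=w_k/L,\qquad f'(v_k)=0.\tag{30}$$

**Lemma 5.1.** Let $\rho(t)=O(|t|^{-3})$. There are $K\ge2$ and $L_0>0$, depending only on $\rho$, with the following property. Let $L\le L_0$, and let $v_0$ be sufficiently small in terms of $\rho,L,\gamma,\kappa$. Suppose that
$$u(x)=u_k,\qquad v(x)=v_k=:r,\qquad L\|x\|\le Kr,\qquad0<\epsilon\le\gamma(\|H(x)\|).$$
Then the solution of (8) at $z=Z(x)-\kappa\epsilon x$ has $y_2>2r/3$ and $\lambda_1,\lambda_2\ge1/2$. Moreover, $x^+:=N_\epsilon(x)$ satisfies

$$u(x^+)=\frac{w_k}{1+\kappa\epsilon},\qquad\|x^+\|\asymp\frac{v(x^+)}L\asymp E:=\epsilon+\frac{r^3B}{\nu+B^2},\tag{31}$$

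where $B:=u_k+r^2$ and $\nu:=(\nu_1+\nu_2)/4$. The constants in (31) depend only on $\rho$. Finally, $E\le2r$, $v(x^+)\le r/2$, and $L\|x^+\|\le Kv(x^+)$.

**Proof.** The symbols $O$ and $o$ refer to $r\to0$. They may depend on $\rho,K,L,\gamma,\kappa$, but not on the sequences (28). The constants in $\asymp$ depend only on $\rho$.

Put $\xi^0:=(u_k,r)$. Since $\epsilon=o(r)$,
$$h:=z-z^*=(3\xi^0,\,0,\,0,\,w_k/L)+o(r^2).$$

*Step 1: Location of $y$.* Let $\Lambda:=\lambda_1+\lambda_2$, $\ell:=\lambda_1-\lambda_2$, and $b:=\nabla\varphi(\xi)$. System (8) gives

$$(1+\Lambda)\xi+\ell b=h_\xi,\qquad y_3+\Lambda=2+h_3.\tag{32}$$

Since $\|b\|\le\|\xi\|$ and $|\ell|\le\Lambda$, we get $\|\xi\|\le\|h_\xi\|=O(r)$. Since $y_3<0$, we get $\Lambda>1$. So one of $\lambda_1,\lambda_2$ exceeds $1/2$, and its slack is at most $\epsilon P(0)$. Thus

$$|y_3|\le\epsilon P(0)+O(r^2),\qquad\Lambda=2+o(r).\tag{33}$$

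With $\delta:=\xi-\xi^0$, the first equation in (32) becomes

$$(1+\Lambda)\delta+\ell b=o(r^2).\tag{34}$$

Because $s_2-s_1=2\varphi(\xi)$ and $S_\epsilon$ decreases, $\ell\varphi(\xi)\ge0$. Also, $\varphi(\xi^0)=0$ and $\|\nabla^2\varphi\|\le1$. Hence $\ell b^T\delta\ge-\Lambda\|\delta\|^2/2$. Multiplying (34) by $\delta^T$ shows that $\delta=o(r^2)$. By (30) and (34),

$$b=(u_k,r^2)+o(r^2),\qquad\ell=o(1),\qquad b^T\xi=u_k^2+r^3+o(r^3)\asymp r^3.\tag{35}$$

This proves the assertions on $y_2,\lambda_1,\lambda_2$. Lemma 2.1(ii) now gives $\nu\le C\epsilon^2$.

*Step 2: The vector $R=R(\epsilon,z)$.* Let a dot denote the derivative with respect to $z$ in the direction $h$. Then $\dot y=Jh=O(r)$ and $R=y-\dot y$. Put
$$A:=(1+\Lambda)I+\ell\nabla^2\varphi(\xi)=3I+o(1).$$
Differentiating (32) and the relations $s_i=S_\epsilon(\lambda_i)$ gives

$$A\dot\xi+\dot\Lambda\xi+\dot\ell b=h_\xi,\qquad\dot y_3+\dot\Lambda=h_3,\qquad\nu_{1,2}\dot\lambda_{1,2}=\dot y_3+\xi^T\dot\xi\pm b^T\dot\xi.\tag{36}$$

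Divide the last two equations by $\nu_1$ and $\nu_2$, add them, and eliminate $\dot y_3$. This gives
$$|\dot\Lambda|\le|h_3|+|\xi^T\dot\xi|+|b^T\dot\xi|=O(r^2),$$
and so $\dot y_3=O(r^2)$. Subtracting the same two equations gives $b^T\dot\xi=\nu(\dot\ell+O(r^2))$.

By (32), $h_\xi=A\xi+O(r^2)$. The first equation in (36) therefore yields $AR_\xi=\dot\ell b+O(r^2)$. Hence
$$b^T\xi=b^TR_\xi+b^T\dot\xi=\dot\ell\,(\nu+b^TA^{-1}b)+O\big(r^2(\nu+\|b\|)\big).$$
Solving for $\dot\ell$, we obtain

$$R_\xi=\frac{b^T\xi}{\nu+b^TA^{-1}b}\,A^{-1}b+O(r^2).\tag{37}$$

By (35), $A^{-1}b=(u_k,r^2)/3+o(B)$. So both the norm and the coordinate sum of the main term in (37) are $\asymp r^3B/(\nu+B^2)$.

For the remaining coordinates, (33) gives $|R_3|\le\epsilon P(0)+O(r^2)$. Since $y_4=\epsilon P(h_4/\epsilon)$ and $h_4/\epsilon=-\kappa x_4\to0$, we have $R_4=\epsilon P(0)+o(\epsilon)$. Also, $R_5=0$.

We have $r^2\le B\le2r^{3/2}$, so $E\le2r$. If $\epsilon\le r^{5/3}$, then $\nu\le Cr^{10/3}$, and
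$$E\ge\tfrac12\min\{r^3/B,\ r^3B/\nu\}\ge cr^{5/3}.$$
If $\epsilon>r^{5/3}$, then $E>r^{5/3}$. In both cases $r^2=o(E)$. Consequently,

$$\|R\|\asymp R_1+R_2+R_4\asymp E.\tag{38}$$

*Step 3: The Newton point.* By (27) and (30), the Newton equation is
$$x^+=R+J\big[(Z'(x)-\kappa\epsilon I)x^++(0,0,0,0,w_k/L)\big].$$
Its fifth coordinate is $(1+\kappa\epsilon)x_5^+=w_k/L$, which is the first part of (31). It also gives $\|x^+-R\|\le8L\|x^+\|+O(r^2)$. For $L_0$ small, (38) now implies the second part of (31).

The constants in (31) do not depend on $K$ or $L$. We may therefore fix $K$ so that $L\|x^+\|\le Kv(x^+)$, and decrease $L_0$ so that $v(x^+)\le CLE\le r/2$. □

**5.2. Proofs of the Theorems.** We choose the sequences in (28) while the method runs. Start from
$$x^0:=(0,\ v_0/L,\ 0,\ 0,\ u_0/L).$$
At stage $k$, set $u_k:=u(x^k)$ and $v_k:=v(x^k)$, and choose $w_k$. Then compute $\epsilon_k$ and $x^{k+1}$ for the problem in which the sums (29) end with the $k$th term.

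As long as (28) holds, later terms change $\psi$ and $f$ only on $(0,2v_k/3)$. They do not affect $F$ near $x^k$. By Lemma 5.1, they also leave the solution of (8) and the matrix (9) at $x^k$ unchanged, for every admissible $\epsilon$. Letting $\epsilon\downarrow0$ in (10) shows that $H(x^k)$ is unchanged as well. So the rule receives the same information, and produces the same iterates, on the final problem.

**Proof of Theorem 5.1.** Fix $L:=L_0$. Let $\tau_0:=v_0$ and $\tau_{k+1}:=c_*\tau_k^q$, where $c_*\in(0,1)$ is specified below. Choose
$$u_0:=\tau_0^{3-q},\qquad w_k:=\tau_{k+1}^{3-q}.$$
We prove by induction that

$$v_k\ge\tau_k,\qquad\tfrac12\tau_k^{3-q}\le u_k\le\tau_k^{3-q},\qquad L\|x^k\|\le Kv_k.\tag{39}$$

This is clear for $k=0$. Assume it for $k$. Since $3-q\ge3/2$ and $q(3-q)\ge2$, we have $u_k\le v_k^{3/2}$ and $w_k\le v_k^2$. So Lemma 5.1 applies.

If $\epsilon_k\ge\tau_k^q$, then $E\ge\tau_k^q$. Otherwise, Lemma 2.1(ii) gives
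$$\nu\le C\tau_k^{6-2q}\le Cu_k^2\le CB^2.$$
Since $B\le2v_k^{3-q}$, it follows that $E\ge cv_k^3/B\ge c\tau_k^q$. In both cases, (31) gives $v_{k+1}\ge c_*\tau_k^q$ for a suitable $c_*$ depending only on $\rho$ and $\alpha$. The other parts of (39), and the inequality $v_{k+1}\le v_k/2$, follow from Lemma 5.1.

Thus $x^k\to0$, and $\|x^k\|\ge v_k/(\sqrt3L)\ge\tau_k$. If $q>1$, then $\tau_k\ge(c_*^{1/(q-1)}\tau_0)^{q^k}$. If $q=1$, then $\tau_k=c_*^k\tau_0$. □

**Proof of Theorem 5.2.** Take $u_0=0$ and all $w_k=0$. Then $f=0$, the map $F$ is affine, and all $u_k$ vanish. Lemma 5.1 applies at every stage, with $B=r^2$.

Since $\epsilon_k\le\frac12\|H(x^k)\|^2=O(r^2)$, we have $\nu=O(r^4)$. Hence $E\ge c_Lr$, with $c_L>0$ independent of $k$. Also, $E\le2r$ and $L\|x^k\|/K\le r\le\sqrt3L\|x^k\|$. By (31),

$$c\|x^k\|\le\|N_{\epsilon_k}(x^k)\|\le CL\|x^k\|,\tag{40}$$

where $C$ depends only on $\rho$.

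It remains to check that the algorithm accepts these steps. The map $x\mapsto x-G_{\epsilon_k}(x)$ has Lipschitz constant at most $8L$. So, for $L\le1/16$, the Newton direction satisfies
$$\|d\|\le2\|G_{\epsilon_k}(x^k)\|,\qquad\|G_{\epsilon_k}(x^k+d)\|\le16L\|d\|\le32L\|G_{\epsilon_k}(x^k)\|.$$
Moreover, $\|H(x)-x\|\le7L\|x\|$ for all $x$. Choose $L$ so small that the last two tests in (14) hold and $CL\le1/2$ in (40). Since $c_2>2$, the first test holds once $v_0$ is small. □

**Remark 5.1.** Take the CHKS kernel and $\kappa>0$ in Theorem 5.2. The problem then satisfies every hypothesis of Corollary 6.2 in Ref. 1 except LICQ. In particular, the nonsingularity hypothesis follows from Section 2.3, because every element of $\partial\Pi_X$ is symmetric with eigenvalues in $[0,1]$. So LICQ cannot be removed from that corollary, even for its superlinear conclusion. By Corollary 3.1, the update $\epsilon_{k+1}=\min\{\epsilon_k/2,\|H(x^{k+1})\|^{3/2}\}$ gives order $3/2$ along convergent sequences. By Theorem 5.1, no parameter rule guarantees more.

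## 6. Final Remarks

The exponent (5) balances two errors. Smoothing displaces the Newton point by up to $\eta(\epsilon)$. Nearly dependent constraints contribute up to $r^3\epsilon^{-(\alpha-1)/2}$ at distance $r$ from the solution. The second error grows when $\epsilon$ is reduced or the tails are made lighter, and the examples show that the balance cannot be improved.

For $2<\alpha<3$, our lower bound concerns the one-step estimate of Definition 2.1, and we have not proved an analogue of Theorem 5.1. Kernels with bounded support are not treated. All lower bounds concern the step (4). They do not cover methods that also linearize in $\epsilon$, as in Ref. 12, or methods that treat the multipliers as independent variables.
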